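\documentclass[preprint,11pt]{elsarticle}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{{\rm d}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}
\title{Sharp minimax sparse phase retrieval via a robust quasi-Bayesian approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of an $s$-sparse vector in $\R^p$ from $m$ noisy quadratic measurements. Mai (2025) proved that a Gibbs posterior has risk of order $s\log(mp/s)/m$ when the signal and the measurements are bounded and the noise is sub-exponential. We construct a quasi-posterior whose risk, in the same loss, is at most $(2+\gamma)\sigma^2s\log(p/s)/m$ plus a lower-order term, for any fixed $\gamma>0$. The bound is non-asymptotic and holds once $m$ exceeds a constant multiple of $s\log(ep/s)$. The sensing entries are independent and need only slightly more than four moments. The noise needs only a finite variance $\sigma^2$. The sparsity, the norm of the signal and the noise level can all be unknown. A matching lower bound shows that no procedure improves the constant $2$. More precisely, for signals of norm $H$ the minimax squared distance up to sign is asymptotic to $H^2-\{(H^4-\sigma^2s\log(p/s)/m)_+\}^{1/2}$, for every such sensing distribution. For a known smooth noise density, the same results hold with the inverse Fisher information in place of the variance.
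\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sc_intro}

Detectors in optics and crystallography record intensities and lose phases \cite{shechtman}. The standard statistical model for such data is
\begin{equation}
\label{eq_model}
y_j=(\A_j^\top\theta^*)^2+\varepsilon_j,\qquad j=1,\dots,m,
\end{equation}
where the sensing vectors $\A_j$ are observed and the $\varepsilon_j$ are noise variables. In sparse phase retrieval, $\theta^*\in\R^p$ has few non-zero entries, say $s^*$, and is to be estimated up to its sign.

For light-tailed sensing vectors the order of the best possible error is well understood. Lecu\'e and Mendelson \cite{lecue} proved a minimax lower bound and matched it, up to logarithms, by empirical risk minimization. Thresholded Wirtinger flow \cite{cai} and mirror descent \cite{wu} are nearly rate-optimal and run in polynomial time, with a sample size quadratic in $s^*$. McRae, Romberg and Davenport \cite{mcrae} obtained the order $\sigma^2s^*\log(ep/s^*)/m$ for sub-Gaussian entries, with an additional term that depends on the tails of the noise. Huang, Li and Needell \cite{huang} proved optimal rates for Huber estimators under heavy-tailed noise and sub-Gaussian entries, and extended their analysis to sparse signals. These results determine the error up to constant or logarithmic factors.

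Mai \cite{mai} gave the first guarantee for a Bayesian-type method. His main theorem concerns a Gibbs posterior built from the squared loss and a Student prior. It states that, with probability at least $1-\delta$,
\begin{equation}
\label{eq_mai}
\E_{\theta\sim\hat\rho}\big[\|\theta-\theta^*\|^2\|\theta+\theta^*\|^2\big]
\le \mathfrak C\,\sigma^2\,\frac{s^*\log(mp/s^*)+\log(2/\delta)}{m}.
\end{equation}
The theorem assumes sub-exponential noise with known parameters, a known bound $H_1$ on $\|\theta^*\|$, and a uniform bound $|\A_j^\top u|\le C$. Even when it is required only for $\|u\|\le H_1$, the last condition excludes Gaussian vectors, and it forces $C^2\ge pH_1^2$ for isotropic ones. The constant $\mathfrak C$ grows with $C$.

In this paper we replace the right-hand side of \eqref{eq_mai}, for a modified quasi-posterior, by
\[
(2+\gamma)\,\sigma^2\frac{s^*\log(p/s^*)}{m}+\mathfrak C\,\sigma^2\frac{s^*+\log(p/\delta)}{m}.
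\]
The factor $\log m$ and both boundedness conditions disappear. The noise needs two moments and the i.i.d.\ sensing entries need $q>4$ moments, even when $p$ is exponentially large in $m$. We show that the constant $2$ is optimal. We also find the exact minimax error as a function of $\|\theta^*\|$, and show that it does not depend on the law of the sensing entries. To our knowledge, the published guarantees for \eqref{eq_model} give neither the sharp constant nor, under these moment conditions, the optimal rate.

Sharp constants are known in linear models. See \cite{abdj} for normal means, \cite{su,guo} for regression with Gaussian design, and \cite{song} for posterior contraction in the normal means model. For nonlinear models with Gaussian design, sharp thresholds are known for support recovery \cite{truong} and for the Bayes risk under discrete priors \cite{luneau}. The latter are instances of the all-or-nothing phenomenon \cite{reeves,nilesweed}.

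Our construction uses several existing ideas. The Gibbs posterior and its analysis through exponential moments follow \cite{catoni,mai}. The prior combines complexity weights \cite{castillo} with an elliptical Laplace slab \cite{gao}, written in coordinates suited to \eqref{eq_model}. The bounded loss is Welsch's \cite{holland}, and the noise level is estimated by an S-estimator \cite{rousseeuw}. The step that yields the constant $2$ is a comparison of each $\theta$ with its own restriction to the true support. The lower bound uses signals with one large and many small coordinates, as in sparse principal component analysis \cite{birnbaum}, together with the planting argument of \cite{achlioptas}.

Section \ref{sc_method} defines the method, Section \ref{sc_theory} states the results, and Section \ref{sc_conclusion} concludes. The proofs are collected in \ref{sc_proofs}.

\section{Problem and method}
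\label{sc_method}

\subsection{Sparse phase retrieval}

We observe $(\A_j,y_j)_{j\le m}$ from \eqref{eq_model}, where $\theta^*\ne0$ has support $S^*$ of size $s^*$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The vector $\theta_S$ equals $\theta$ on $S$ and vanishes elsewhere. Put
\[
h(k)=k\log(ep/k),\quad h(0)=0,\qquad
\dist(\theta,\theta^*)=\min\{\|\theta-\theta^*\|,\|\theta+\theta^*\|\}.
\]
The loss in \eqref{eq_mai} is controlled by the Frobenius loss, because
\begin{equation}
\label{eq_losses}
2\|\theta\theta^\top-\theta^*\theta^{*\top}\|_F^2
=\|\theta-\theta^*\|^2\|\theta+\theta^*\|^2+(\|\theta\|^2-\|\theta^*\|^2)^2 .
\end{equation}
We also use the prediction loss $V(\theta,\theta')=\operatorname{Var}[(\A_1^\top\theta)^2-(\A_1^\top\theta')^2]$.

\subsection{A robust quasi-Bayesian approach}

The method uses a noise scale $\sigma>0$ and two small constants $\eta\in(0,1/20]$ and $\varsigma\in(0,\eta/4]$. For $\theta\in\R^p$ and an intercept $b\in\R$, define the residuals and the empirical risk by
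\[
e_j(\theta,b)=\frac{y_j-(\A_j^\top\theta)^2}{\sigma}-b,\qquad
r(\theta,b)=\frac1m\sum_{j=1}^m\ell\big(e_j(\theta,b)\big).
\]
Here $\ell$ is a bounded loss, which comes with a constant $K\ge2$. The default choice is
\begin{equation}
\label{eq_welsch}
\ell=(1-\eta)\ell_0,\qquad \ell_0(x)=\eta^{-2}\big(1-e^{-\eta^2x^2/2}\big),\qquad K=2\eta^{-2}.
\end{equation}
The intercept absorbs the bias that a bounded loss incurs under asymmetric noise.

A bounded loss penalizes very remote parameters no more than moderately remote ones. We therefore keep only the set $\mathcal C$ of pairs $(\theta,b)$ for which $|e_j(\theta,b)|>K$ for at most $\eta m$ indices $j$. With $\lambda=1-\eta$, the quasi-posterior is
\begin{equation}
\label{eq_posterior}
\hat\rho(\dd\theta,\dd b)\propto \exp[-\lambda m\,r(\theta,b)]\,\mathbf 1_{\mathcal C}(\theta,b)\,\pi(\dd\theta)\,\dd b .
\end{equation}
For each $\theta$ the admissible values of $b$ lie in an interval of length $2K$, so the normalizing constant is finite. If it is zero, we let $\hat\rho$ be the point mass at the origin.

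To define the prior, let $\dd\theta_S$ be Lebesgue measure on the vectors supported in $S$. Put $\nu_S(\dd\theta)=(\sqrt m\|\theta\|/\sigma)^{|S|}\dd\theta_S$, and let $\nu_\emptyset$ be the point mass at $0$. Then
\begin{equation}
\label{eq_prior}
\pi(\dd\theta)\propto e^{-\sqrt m\|\theta\|^2/\sigma}\sum_{S\subset\{1,\dots,p\}}w_{|S|}\,\nu_S(\dd\theta),
\qquad w_k=\varsigma^ke^{-(1+\eta)h(k)}\,\mathbf 1\{h(k)\le\varsigma m\}.
\end{equation}
On each support this is a Laplace distribution for $\sqrt m\|\theta\|\theta/\sigma$. In that variable the loss \eqref{eq_losses} is comparable to a squared Euclidean distance up to sign, at every signal strength. This is why neither $\log m$ nor a bound on $\|\theta^*\|$ enters the results.

\section{Theoretical guarantees}
\label{sc_theory}

\subsection{Assumptions}

\begin{assume}
\label{as_design}
The entries $A_{ji}$ of the sensing vectors are i.i.d., with mean $0$ and variance $1$. For some $q>4$, $B<\infty$ and $\kappa\in(0,1]$, they satisfy $\E|A_{11}|^q\le B^q$ and $\mu_4:=\E A_{11}^4\ge1+\kappa$.
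\end{assume}

\begin{assume}
\label{as_noise}
The $\varepsilon_j$ are independent of each other and of the sensing vectors, and one of the following holds.
\begin{itemize}
\item[{\rm(V)}] $\E\varepsilon_j=0$ and $\E\varepsilon_j^2\le\sigma^2$ for all $j$.
\item[{\rm(F)}] The $\varepsilon_j/\sigma$ have a known positive density $f$ with $\int f'^2/f=1$, and $\log f$ has bounded continuous second and third derivatives.
\end{itemize}
\end{assume}

The condition $\mu_4>1$ is necessary, because entries equal to $\pm1$ cannot distinguish two coordinate vectors. It follows from Assumption 3 of \cite{mai}. Under (V) the noise laws are unknown, and we use the loss \eqref{eq_welsch}. Under (F), $\sigma^2$ is the inverse Fisher information of the noise. This case covers Gaussian, logistic, Student and Cauchy noise. There we use $\ell=-\log(\xi+f)$, with constants $\xi$ and $K$ chosen in Lemma \ref{lem_loss} as functions of $\eta$ and $f$.

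Below, all constants, and the meaning of ``small enough'', may depend on $q,B,\kappa$ and, under (F), on $f$. They never depend on $m,p,\sigma,\delta$ or $\theta^*$.

\subsection{Main results}

The sample size condition for our non-asymptotic results is
\begin{equation}
\label{eq_size}
s^*\log(ep/s^*)+\log(3/\delta)\le\varsigma m .
\end{equation}

\begin{theorem}
\label{thm_main}
Let Assumptions \ref{as_design} and \ref{as_noise} hold, and let $\gamma\in(0,1)$. Take $\eta$ small enough given $\gamma$, and $\varsigma$ small enough given $\eta$. There is a constant $\mathfrak C=\mathfrak C(\gamma,\eta,\varsigma)$ such that, for all $\theta^*$ and $\delta\in(0,1)$ satisfying \eqref{eq_size}, with probability at least $1-\delta$,
\[
\E_{\theta\sim\hat\rho}\big[\|\theta-\theta^*\|^2\|\theta+\theta^*\|^2\big]
\le(2+\gamma)\min\Big\{\sigma^2\frac{s^*\log(p/s^*)}{m},\ \|\theta^*\|^4\Big\}
+\mathfrak C\,\sigma^2\frac{s^*+\log(p/\delta)}{m}.
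\]
The same bound holds for the larger loss $2\|\theta\theta^\top-\theta^*\theta^{*\top}\|_F^2$.
\end{theorem}

\begin{rmk}
The bound is always at most a constant times $\sigma^2\{s^*\log(ep/s^*)+\log(1/\delta)\}/m$. For fixed $\delta$, its second term is negligible against $\sigma^2s^*\log(p/s^*)/m$ when $s^*\to\infty$ and $s^*/p\to0$. Some condition on $m$ is needed because $\theta^*$ is unbounded: for $m<s^*$, even a known support does not make the signal identifiable.
\end{rmk}

Theorem \ref{thm_main} follows from a contraction result in the form of an oracle inequality, with leading constant arbitrarily close to one. Define
\[
R(\theta)=V(\theta,\theta^*)+2\sigma^2\frac{h(\|\theta\|_0)}{m},\qquad R^*=\min_{\theta\in\R^p}R(\theta).
\]

\begin{theorem}
\label{thm_oracle}
Let Assumptions \ref{as_design} and \ref{as_noise} hold. Take $\eta$ small enough, and $\varsigma$ small enough given $\eta$. There is a constant $\mathfrak C=\mathfrak C(\eta,\varsigma)$ such that, under \eqref{eq_size}, with probability at least $1-\delta$,
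\[
\hat\rho\Big(R(\theta)>(1+6\eta)R^*+\mathfrak C\,\sigma^2\frac{s^*+\log(1/\delta)+u}{m}\Big)\le e^{-u}
\qquad\text{for all }u\ge0 .
\]
If up to $n_0\le\varsigma m$ pairs $(\A_j,y_j)$ are replaced by arbitrary values, this bound and Theorem \ref{thm_main} remain true with $n_0$ added to the numerator of the remainder term.
\end{theorem}

The next theorem shows that these bounds are exact. Let $\Theta(s,H)=\{\theta:\|\theta\|_0\le s,\ \|\theta\|=H\}$ and
\[
\psi=\sigma^2\frac{s\log(p/s)}{m},\qquad \mathfrak r=H^2-\sqrt{(H^4-\psi)_+}\,.
\]

\begin{theorem}
\label{thm_exact}
Fix a law of the entries satisfying Assumption \ref{as_design}, and fix $\gamma\in(0,1)$. Let $p,s,\sigma$ and $H>0$ vary with $m$, so that $s\to\infty$, $s/p\to0$ and $s\log(p/s)/m\to0$.
\begin{itemize}
\item[{\rm(i)}] Under {\rm(F)} with $f$ fixed,
\[
\inf_{\hat\theta}\sup_{\theta^*\in\Theta(s,H)}\PP\big(\dist^2(\hat\theta,\theta^*)\ge(1-\gamma)\mathfrak r\big)\to1,
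\]
where the infimum is over all estimators, possibly randomized. If $H^4/\psi\to\infty$, the same holds for the event $\|\hat\theta-\theta^*\|^2\|\hat\theta+\theta^*\|^2\ge(2-\gamma)\psi$.
\item[{\rm(ii)}] Assume {\rm(V)}, or {\rm(F)} with $f$ fixed, and suppose $\liminf H^4/\psi>0$. For fixed $\eta$ small enough given $\gamma$, and fixed $\varsigma$ small enough given $\eta$,
\[
\sup_{\theta^*\in\Theta(s,H)}\E\,\hat\rho\big(\dist^2(\theta,\theta^*)>(1+\gamma)\mathfrak r\big)\to0 .
\]
Under {\rm(V)} the convergence is uniform over the noise laws.
\end{itemize}
\end{theorem}

\begin{rmk}
Gaussian noise satisfies both {\rm(V)} and {\rm(F)}. Hence $\mathfrak r$ is the exact minimax squared radius over the class {\rm(V)}, as well as for each density in {\rm(F)}, and the constant $2$ in Theorem \ref{thm_main} cannot be lowered. There is a phase transition at $H^4=\psi$. Below it, no estimator is asymptotically better than the zero vector in the worst case. Above it, $\mathfrak r$ decreases in $H$, and $\mathfrak r\sim\psi/(2H^2)$ for strong signals. A single draw from $\hat\rho$ attains this curve without knowledge of $s$ or $H$.
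\end{rmk}

Finally, the noise level can be learned from the data. Fix a floor $\sigma_0\in(0,\sigma]$. It may be arbitrarily small, since it enters none of the bounds. Set aside the first $m_1=\lceil\eta m\rceil$ observations. Let $\hat\sigma$ be the smallest $\sigma'\in\{(1+\eta)^i\sigma_0:i=0,1,\dots\}$ such that
\begin{equation}
\label{eq_scale}
\inf_{b\in\R,\ h(\|\theta\|_0)\le\varsigma m}\ \frac1{m_1}\sum_{j\le m_1}\ell_0\Big(\frac{y_j-(\A_j^\top\theta)^2}{\sigma'}-b\Big)<\frac12-\eta .
\end{equation}

\begin{cor}
\label{cor_sigma}
Suppose that the noise is i.i.d.\ and satisfies {\rm(V)}. Build $\hat\rho$ from the remaining observations, with $\hat\sigma$ in place of $\sigma$. Then Theorem \ref{thm_main} holds for this $\hat\rho$, with $\varsigma m/4$ on the right-hand side of \eqref{eq_size}.
\end{cor}

\section{Conclusion}
\label{sc_conclusion}

A quasi-posterior with a bounded loss and a suitably scaled sparse prior attains the minimax error of sparse phase retrieval, including its constant. The error depends on a known noise law only through its Fisher information. Within Assumption \ref{as_design}, it does not depend on the sensing law.

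These results are statistical. They concern the posterior \eqref{eq_posterior}, which differs from that of \cite{mai}. We give no polynomial-time sampler and report no simulations, and the tuning constants have not been optimized. Efficient sampling, dependent sensing entries and complex signals are natural next questions.

\appendix
\section{Proofs}
\label{sc_proofs}

Replacing $(y_j,\theta)$ by $(y_j/\sigma,\theta/\sqrt\sigma)$, we assume $\sigma=1$, except in the proof of Corollary \ref{cor_sigma}. We may also assume $q\le6$. The letter $C$ denotes constants that may depend on $q,B,\kappa,f,\eta$, but not on $\varsigma$. The lemmas are stated and proved at the end.

The function $h$ increases on $[0,p]$, and $\binom pk\le e^{h(k)}$. Moreover,
\begin{equation}
\label{eq_h}
0\le h(k_0)+h(k_1)-h(k_0+k_1)\le(k_0+k_1)\log2 .
\end{equation}

Let $\A$ be a copy of $\A_1$. Let $Z$ be independent of $\A$, with law equal to the average of the laws of $\varepsilon_1,\dots,\varepsilon_m$. Lemma \ref{lem_loss} provides a centre $b^*$ and a curvature $a\in[1-2\eta,1]$. Put $e=Z-b^*$ and $e_j=\varepsilon_j-b^*$.

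Let $\mathcal G$ be the set of functions $g(\A)=\A^\top\Delta\A-\tr\Delta+c$, where $c\in\R$ and $\Delta$ is symmetric of rank at most two. We write $\|g\|_t$ for the $L^t$ norm of $g(\A)$. The variables $1$, $A_i^2-1$ and $A_iA_l$ $(i<l)$ are orthogonal, so
\begin{equation}
\label{eq_var}
\|g\|_2^2=c^2+(\mu_4-1)\sum_i\Delta_{ii}^2+2\sum_{i\ne l}\Delta_{il}^2 .
\end{equation}
Define
\[
N(g)=\frac{ma}2\|g\|_2^2,\qquad \Phi(g)=\sum_{j=1}^m\big[\ell(e_j-g(\A_j))-\ell(e_j)\big].
\]
To a pair $(\theta,b)$ we attach the function $g$ with $\Delta=\theta\theta^\top-\theta^*\theta^{*\top}$ and $c=b-b^*+\tr\Delta$. Then $e_j(\theta,b)=e_j-g(\A_j)$ and $\|g\|_2^2=V(\theta,\theta^*)+c^2$.

Since \eqref{eq_var} is a sum over the entries of $\Delta$,
\begin{equation}
\label{eq_pyth}
V(\theta,\theta^*)=V(\theta,\theta^*_S)+V(\theta^*_S,\theta^*)\qquad\text{if $\theta$ is supported in }S.
\end{equation}
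Consequently, any positive combination of $V(\theta,\theta^*)$ and $h(\|\theta\|_0)$ is minimized at some $\theta^*_S$ with $S\subset S^*$.

\begin{proof}[\bf Proof of Theorem \ref{thm_main}]
We deduce the result from Theorem \ref{thm_oracle}. Fix an integer $n\ge2$ and put $\epsilon_n=2n\log(ep)/m$.

Let $\theta$ have support $S$. Form $S'$ by adding to $S$ the indices of the $n$ largest $|\theta_i^*|$ outside $S$, or all remaining indices if there are fewer than $n$. By \eqref{eq_h}, \eqref{eq_var}, \eqref{eq_pyth} and $R^*\le R(\theta^*_{S'})$,
\[
\kappa\sum_{i\in S'}\Delta_{ii}^2\le V(\theta,\theta^*_{S'})\le R(\theta)-R^*+\epsilon_n .
\]
The other diagonal entries satisfy
\[
\sum_{i\notin S'}\Delta_{ii}^2=\sum_{i\notin S'}\theta_i^{*4}\le\frac{\|\theta^*_{S^c}\|^4}{n}\le\frac{\|\Delta\|_F^2}n .
\]
Also $2\|\Delta\|_F^2\le V(\theta,\theta^*)+2\sum_i\Delta_{ii}^2$ by \eqref{eq_var}. Therefore
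\[
\Big(1-\frac1n\Big)\,2\|\Delta\|_F^2\le R(\theta)+\frac2\kappa\big(R(\theta)-R^*+\epsilon_n\big).
\]
Evaluating $R$ at $\theta^*$, and at the restriction of $\theta^*$ to its $n$ largest entries in absolute value, gives
\[
R^*\le\min\big\{2h(s^*)/m,\ (2+B^4/n)\|\theta^*\|^4+\epsilon_n\big\}.
\]
Choose $n$ large and $\eta$ small, so that
\[
\frac n{n-1}\Big(1+6\eta+\frac{12\eta}\kappa\Big)\Big(2+\frac{B^4}n\Big)\le2+\gamma .
\]
On the event of Theorem \ref{thm_oracle} we then have, for all $u\ge0$ and a new constant $\mathfrak C$,
\begin{equation}
\label{eq_tail}
\hat\rho\Big(2\|\Delta\|_F^2>(2+\gamma)\min\Big\{\frac{s^*\log(p/s^*)}m,\|\theta^*\|^4\Big\}+\mathfrak C\frac{s^*+\log(p/\delta)+u}m\Big)\le e^{-u}.
\end{equation}
Integrating over $u$ and using \eqref{eq_losses} completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_oracle}]
Let $\eta\le\eta_0$, with $\eta_0$ from Lemma \ref{lem_geom}. Put $\zeta=\eta^2/120$ and take $\varrho$ from Lemma \ref{lem_laplace}. Set
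\[
c_1=\frac{\eta\varrho^2}{8K},\qquad \omega=\frac{c_1}K\le\frac\eta8,\qquad x_\delta=\log\frac3\delta,\qquad t=s^*\log\frac1\varsigma+x_\delta .
\]
We work on the events of Lemmas \ref{lem_support} and \ref{lem_vc}. By \eqref{eq_size}, each fails with probability at most $\delta/3$ when $\varsigma$ is small. Define
\[
F(\theta)=\lambda\frac{ma}2V(\theta,\theta^*)+(1+\eta)h(\|\theta\|_0),\qquad F^*=\min F\le F(\theta^*)\le2\varsigma m .
\]
Write $\phi=\sqrt m\|\theta\|\theta$, and define $\phi^*$ from $\theta^*$ in the same way. Then $\hat\rho$ is the normalization of
\[
\mathsf M(\dd\theta,\dd b)=e^{\|\phi^*\|-\|\phi\|-\lambda\Phi(g)}\,\mathbf 1_{\mathcal C}\sum_Sw_{|S|}\,\bar\nu_S(\dd\theta,\dd b),
\qquad \bar\nu_S=\nu_S\otimes\sqrt m\,\dd b .
\]
Only vectors with $h(\|\theta\|_0)\le\varsigma m$ carry mass, and Steps 1--4 concern only these. We abbreviate $N(g)$ to $N$.

\emph{Step 1: the set $\mathcal C$.}
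By Lemma \ref{lem_vc}, the fraction of residuals exceeding $K$ in absolute value is within $2\omega\le\eta/4$ of $\PP(|e-g(\A)|>K)$. Recall that $\PP(|e|>K-1)\le\eta/4$.

If $\|g\|_2\le\varrho$, then $\PP(|g(\A)|>1)\le\varrho^2\le\eta/4$, so the fraction is at most $3\eta/4$. If $\|g\|_2>4K$, then $\PP(|g(\A)|>2K)\ge2\eta$ by Lemma \ref{lem_geom}(a), so the fraction is at least $3\eta/2$. Hence
\begin{equation}
\label{eq_sandwich}
\{\|g\|_2\le\varrho\}\subset\mathcal C\subset\{\|g\|_2\le4K\}.
\end{equation}

\emph{Step 2: the total mass.}
Let $\theta^\circ=\theta^*_{S^\circ}$, with $S^\circ\subset S^*$, minimize $F$. Define $\phi^\circ$ from $\theta^\circ$, and put $N^\circ=maV(\theta^\circ,\theta^*)/2$. Let $D$ be the set of $(\theta,b)$ such that $\theta$ is supported in $S^\circ$, $\|\phi-\phi^\circ\|_\infty\le1$ and $|c|\le m^{-1/2}$.

By Lemma \ref{lem_geom}, $\bar\nu_{S^\circ}(D)\ge1$, and $\sqrt N\le\sqrt{N^\circ}+C\sqrt{s^*}$ on $D$. In particular $N\le C\varsigma m$ on $D$. For small $\varsigma$ this gives $\|g\|_2\le\varrho$ on $D$, and so $D\subset\mathcal C$. By Lemmas \ref{lem_geom}(b) and \ref{lem_support}, on $D$,
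\[
\lambda\Phi(g)+\|\phi\|-\|\phi^*\|\le(\lambda+2\zeta)N+Ct\le(1+5\zeta)\lambda N^\circ+Ct .
\]
Including the weight $w_{|S^\circ|}$, we obtain
\begin{equation}
\label{eq_den}
\mathsf M(\R^{p+1})\ge\exp\{-(1+5\zeta)F^*-Ct\}\ge\exp\{-4\varsigma m-Ct\}.
\end{equation}

\emph{Step 3: the region $\|g\|_2>\varrho$.}
Here Lemmas \ref{lem_loss}(b) and \ref{lem_geom}(a) give
\[
\E\Phi(g)\ge\frac mK\,\E\min\{g(\A)^2,1\}\ge\frac mK\cdot2\eta\cdot\frac{\varrho^2}4=4c_1m .
\]
Lemma \ref{lem_vc}, applied at $(\theta,b)$ and at $(\theta^*,b^*)$, gives $|\Phi(g)-\E\Phi(g)|\le2K\omega m=2c_1m$. Thus $\lambda\Phi(g)\ge c_1m$.

By \eqref{eq_sandwich} there is a constant $C_1\ge1$ such that $N\le C_1m$ and $F(\theta)\le C_1m$ on $\mathcal C$. Put $c_2=c_1/(8C_1)\le\eta/8$. On $\mathcal C$, Lemma \ref{lem_geom}(b) yields
\[
c_2F(\theta)+\|\phi^*\|-\|\phi\|\le c_2F(\theta)+c_2N+C\le c_1m/2-c_2N+C .
\]
By Lemma \ref{lem_geom}(c) and $\binom pkw_k\le\varsigma^k$,
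\[
\int_{\|g\|_2>\varrho}e^{c_2F}\,\dd\mathsf M\le Ce^{-c_1m/2}\sum_{k\ge0}\varsigma^kC^{k+1}.
\]
For small $\varsigma$, the series is bounded by a constant and $4\varsigma\le c_1/2$. Dividing by \eqref{eq_den},
\begin{equation}
\label{eq_far}
\int_{\|g\|_2>\varrho}e^{c_2F}\,\dd\hat\rho\le e^{Ct}.
\end{equation}

\emph{Step 4: the region $\|g\|_2\le\varrho$.}
Let $\theta$ have support $S$, and put $k_0=|S\cap S^*|$ and $k_1=|S\setminus S^*|$. Let $g^0\in\mathcal G$ have the matrix $\theta_{S^*}\theta_{S^*}^\top-\theta^*\theta^{*\top}$ and the same constant $c$ as $g$. This matrix is the $S^*\times S^*$ block of $\Delta$. By \eqref{eq_var},
\[
N=N_0+N_1,\qquad N_0=N(g^0),\quad N_1=N(g-g^0).
\]
We control $\Phi(g^0)$ uniformly by Lemma \ref{lem_support}, and the increment in expectation by Lemma \ref{lem_laplace}:
\begin{equation}
\label{eq_two}
-\lambda\Phi(g^0)\le-\lambda N_0+\zeta N+Ct,\qquad
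\log\E e^{-\lambda[\Phi(g)-\Phi(g^0)]}\le-\lambda\eta N_1+\zeta N .
\end{equation}
Put $F_0=\lambda N_0+(1+\eta)h(k_0)$, so that $F_0\ge F(\theta_{S^*})\ge F^*$. Define the non-random function
\[
T(\theta,b)=(1-10\zeta)(F_0-F^*)+\frac\eta4\big(N_1+h(k_1)\big).
\]
By the first bound in \eqref{eq_two} and Lemma \ref{lem_geom}(b), $\int_{\|g\|_2\le\varrho}e^T\dd\mathsf M\le e^{Ct}Y$, where
\[
Y=\sum_Sw_{|S|}\int_{\|g\|_2\le\varrho}e^{T-\lambda N_0+2\zeta N}\,e^{-\lambda[\Phi(g)-\Phi(g^0)]}\,\dd\bar\nu_S .
\]
Now use the second bound in \eqref{eq_two}, together with \eqref{eq_h} and $(1+\eta)\log2\le1$. The expectation of the integrand, multiplied by $w_{|S|}$, is at most $(e\varsigma)^{|S|}$ times the exponential of
\begin{align*}
&T-F_0-(1+\eta)h(k_1)-\lambda\eta N_1+3\zeta N\\
&\qquad\le-(1-10\zeta)F^*-10\zeta F_0-(\lambda-\tfrac14)\eta N_1-h(k_1)+3\zeta N\\
&\qquad\le-(1-10\zeta)F^*-h(k_1)-\zeta N .
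\end{align*}
The last line uses $F_0\ge N_0/2$ and $(\lambda-1/4)\eta\ge5\zeta$.

By Lemma \ref{lem_geom}(c), $(e\varsigma)^{|S|}\int e^{-\zeta N}\dd\bar\nu_S\le C2^{-k_1}$ for small $\varsigma$. There are at most $2^{s^*}e^{h(k_1)}$ supports with a given $k_1$. Hence $\E Y\le C2^{s^*}e^{-(1-10\zeta)F^*}$. By Markov's inequality, $Y\le e^{x_\delta}\E Y$ outside a third event of probability at most $\delta/3$. Dividing by \eqref{eq_den},
\[
\int_{\|g\|_2\le\varrho}e^T\,\dd\hat\rho\le\exp\{15\zeta F^*+Ct\}.
\]
By \eqref{eq_h}, $F(\theta)-F^*\le F_0-F^*+N_1+2h(k_1)\le8T/\eta$. Since $15\zeta=\eta^2/8$, it follows that
\begin{equation}
\label{eq_near}
\int_{\|g\|_2\le\varrho}\exp\Big\{\frac\eta8\big[F(\theta)-(1+\eta)F^*\big]\Big\}\,\dd\hat\rho\le e^{Ct}.
\end{equation}

\emph{Step 5: conclusion.}
By \eqref{eq_far} and \eqref{eq_near},
\[
\int\exp\big\{c_2[F(\theta)-(1+\eta)F^*]_+\big\}\,\dd\hat\rho\le1+2e^{Ct}.
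\]
Markov's inequality gives $\hat\rho\big(F(\theta)>(1+\eta)F^*+C(t+u)\big)\le e^{-u}$. Moreover,
\[
(1-3\eta)\frac m2R\le F\le(1+\eta)\frac m2R,\qquad \frac{(1+\eta)^2}{1-3\eta}\le1+6\eta\quad\text{for }\eta\le\frac1{20}.
\]
This proves the first claim.

Suppose now that $n_0\le\varsigma m\le\eta m/4$ pairs are replaced. The fractions in Step 1 move by at most $\eta/4$. So \eqref{eq_sandwich} still holds, and it is the only property of $\mathcal C$ that we used. The quantity $mr(\theta,b)$ moves by at most $Kn_0$. Thus \eqref{eq_far} and \eqref{eq_near} hold with an extra factor $e^{2Kn_0}$, which amounts to replacing $t$ by $t+n_0$. The deduction of Theorem \ref{thm_main} is unchanged.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_exact}]
\emph{Part (i).} Put $L=s\log(p/s)=m\psi$ and
\[
\beta_*=\mathfrak r/H^2,\qquad \beta=(1-\gamma/2)\beta_*,\qquad \vartheta=H^4\beta(2-\beta)/\psi .
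\]
Since $H^4\beta_*(2-\beta_*)\le\psi$ and $\beta_*\le1$,
\[
\vartheta\le\frac{\beta(2-\beta)}{\beta_*(2-\beta_*)}\le1-\frac{\gamma^2}4 .
\]

Take $k=s-1$ disjoint blocks in $\{2,\dots,p\}$, each of size $n=\lfloor(p-1)/k\rfloor$. Then $k\log n\sim L$ and $k=o(L)$. A label $z\in\{1,\dots,n\}^k$ selects one coordinate in each block. Let $v_z$ equal $k^{-1/2}$ on the selected coordinates and $0$ elsewhere. With $\mathbf e_1$ the first coordinate vector, put
\[
\theta_z=H\sqrt{1-\beta}\,\mathbf e_1+H\sqrt\beta\,v_z\in\Theta(s,H).
\]
We draw $z$ uniformly and take $\theta^*=\theta_z$. Write
\[
\Lambda(z')=\prod_jf\big(y_j-(\A_j^\top\theta_{z'})^2\big),\qquad \bar\Lambda=n^{-k}\sum_{z'}\Lambda(z').
\]
We shall show that a draw from the Bayes posterior shares only $o(k)$ labels with $z$.

For $J\subset\{1,\dots,k\}$, let $\theta_z^J$ be the restriction of $\theta_z$ to the first coordinate and the blocks in $J$. Put $\beta_J=(1-|J|/k)\beta$ and
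\[
g_J(\A)=(\A^\top\theta_z)^2-(\A^\top\theta_z^J)^2-H^2\beta_J,\qquad \tau_J=\|g_J\|_2 .
\]
For fixed $z$, the function $g_J$ belongs to $\mathcal G$ and has conditional mean zero given $\A^\top\theta_z^J$. By \eqref{eq_var}, $\tau_J^2=2H^4\beta_J(2-\beta_J)+O(H^4\beta^2/k)$. Hence, uniformly in $J$,
\begin{equation}
\label{eq_tau}
\tau_J\to0,\qquad \frac m2\tau_\emptyset^2=\vartheta L+o(L),\qquad \frac m2\tau_J^2\ge\Big(1-\frac{|J|}k\Big)\vartheta L-o(L).
\end{equation}

We first bound $\bar\Lambda$ from below. Let
\[
\Lambda_0=\prod_jf\big(y_j-H^2(1-\beta)A_{j1}^2-H^2\beta\big)=\prod_jf(\varepsilon_j+g_j),\qquad g_j=g_\emptyset(\A_j).
\]
Given the design, $\Lambda_0$ is a density in $y$, and $\bar\Lambda$ is the marginal density of $y$. So $\E[\Lambda_0/\bar\Lambda]=1$.

Put $W=-\log f$. As shown in the proof of Lemma \ref{lem_loss}, $\E W'(\varepsilon_1)=0$ and $\E W'(\varepsilon_1)^2=\E W''(\varepsilon_1)=1$. Since $W''$ and $W'''$ are bounded, Taylor's formula gives
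\[
\log\frac{\Lambda(z)}{\Lambda_0}=\sum_j\Big[g_jW'(\varepsilon_j)+\frac12g_j^2W''(\varepsilon_j)+O(|g_j|^{q/2})\Big].
\]
The first sum is centred and has variance $O(L)$. The variables $g_j^2W''(\varepsilon_j)/\tau_\emptyset^2$ have mean one and are bounded in $L^{q/4}$, by Lemma \ref{lem_geom}(a). The weak law of large numbers therefore shows that the second sum is $\vartheta L+o_P(L)$. The third sum has absolute mean $O(m\tau_\emptyset^{q/2})=o(L)$. With Markov's inequality for $\Lambda_0/\bar\Lambda$, we obtain
\begin{equation}
\label{eq_plant}
\bar\Lambda\ge\Lambda(z)\exp\{-\vartheta L-o_P(L)\}.
\end{equation}

Next, let $\bar\Lambda_J$ be the part of $\bar\Lambda$ that comes from labels $z'$ agreeing with $z$ exactly on $J$. Condition on $z$, on the noise, and on the design columns numbered $1$ or selected by $z$. Outside $J$, such a label $z'$ uses columns that are independent of these variables. Hence the conditional mean of $\bar\Lambda_J$ is at most
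\[
n^{-|J|}\prod_jf_{U_j}\big(\varepsilon_j+g_J(\A_j)\big),
\]
where $U_j=\A_j^\top\theta_z^J$ and $f_u(y)=\E[f(y-g_J(\A))\mid\A^\top\theta_z^J=u]$.

Fix $u_0\in(0,1)$ and put $\alpha=u_0\gamma^2/12$, so that $(1-\vartheta)u_0\ge3\alpha$. Apply the conditional Jensen inequality, Lemma \ref{lem_renyi} and \eqref{eq_tau}. Uniformly over $J$ with $u=|J|/k\ge u_0$, this gives
\[
\E\Big(\frac{\bar\Lambda_J}{\Lambda(z)}\Big)^\alpha
\le e^{-\alpha L[u+(1-\alpha)(1-u)\vartheta-o(1)]}
\le e^{-\alpha L[\vartheta+2\alpha-o(1)]}.
\]
There are at most $2^k=e^{o(L)}$ sets $J$, and $x\mapsto x^\alpha$ is subadditive. By Markov's inequality, with probability tending to one,
\[
\sum_{|J|\ge u_0k}\bar\Lambda_J\le\Lambda(z)e^{-(\vartheta+\alpha)L}.
\]
Let $z'$ be drawn from the Bayes posterior, independently of $z$ given the data. The last display and \eqref{eq_plant} show that $\PP(\langle v_z,v_{z'}\rangle\ge u_0)\to0$. As $u_0$ is arbitrary, $\E\langle v_z,v_{z'}\rangle^2\to0$.

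Any estimator $\hat\theta$ lies in the span of $\mathbf e_1$ and a unit vector $\hat v\perp\mathbf e_1$, where $\hat v$ is independent of $z$ given the data. Then
\[
\E\langle\hat v,v_z\rangle^2\le\E\big\|\E[v_zv_z^\top\mid\text{data}]\big\|_F\le\big(\E\langle v_z,v_{z'}\rangle^2\big)^{1/2}\to0 .
\]
The squared distance from $\theta_z$ to that span is $H^2\beta(1-\langle\hat v,v_z\rangle^2)$. With probability tending to one it is at least $H^2\beta'$, where $\beta'=(1-\gamma)\beta_*$. This proves the first claim.

On the same event, $\langle\hat\theta,\theta_z\rangle^2\le(1-\beta')H^2\|\hat\theta\|^2$. With $x=\|\hat\theta\|^2/H^2$ we get
\[
\|\hat\theta-\theta_z\|^2\|\hat\theta+\theta_z\|^2\ge H^4\big[(1+x)^2-4x(1-\beta')\big]\ge4H^4\beta'(1-\beta').
\]
If $H^4/\psi\to\infty$, the right-hand side is asymptotic to $2(1-\gamma)\psi$. Replacing $\gamma$ by $\gamma/4$ gives the second claim.

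\emph{Part (ii).} Let $\gamma'\in(0,1)$. Apply \eqref{eq_tail} with $\gamma'$ in place of $\gamma$, with $\delta=1/s$ and with $u=s$. We have $s+\log p=o(L)$ and $\liminf H^4/\psi>0$. So the expected posterior mass of
\[
\|\Delta\|_F^2\le(1+\gamma')\min\{\psi,H^4\}
\]
tends to one, uniformly.

Write $x=\|\theta\|$ and $|\langle\theta,\theta^*\rangle|=xy$ with $y\ge0$. Then
\[
\|\Delta\|_F^2-H^4=x^2(x^2-2y^2),\qquad \dist^2(\theta,\theta^*)-H^2=x(x-2y).
\]
Moreover $x^2-2y^2\ge(x-2y)|x-2y|$. Indeed, the difference is $2(x-y)^2$ if $x\le2y$, and $4xy-6y^2$ otherwise. It follows that
\[
\dist^2(\theta,\theta^*)\le H^2\chi\big(\|\Delta\|_F^2/H^4\big),\qquad \chi(u)=1+\operatorname{sign}(u-1)\sqrt{|u-1|}.
\]
The function $\chi$ is increasing, and $\mathfrak r=H^2\chi(\min\{\psi/H^4,1\})$. The ratio $\chi(u)/u$ extends to a positive continuous function on $[0,2]$. Hence $\chi((1+\gamma')u)\le(1+\gamma)\chi(u)$ for all $u\in[0,1]$ once $\gamma'$ is small, which proves (ii).
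\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor_sigma}]
Apply Lemma \ref{lem_vc} to the first $m_1$ observations, with $\omega=\eta/K$ and with $\varsigma m/m_1\le\varsigma/\eta$ in place of $\varsigma$. For small $\varsigma$ its event has probability at least $1-\delta/2$. The function $u\mapsto\ell_0(u/\sigma'-b)$ has total variation $K$. So on this event every average in \eqref{eq_scale} is within $\eta$ of its mean, simultaneously for all $\sigma'$.

If $\sigma'^2\ge\sigma^2/(1-5\eta)$, the mean at $(\theta^*,0)$ is at most $1/2-5\eta/2$, and \eqref{eq_scale} holds. Thus
\[
\hat\sigma^2\le(1+\eta)^2\sigma^2/(1-5\eta).
\]
Conversely, at $\sigma'=\hat\sigma$ some pair $(\theta,b)$ has mean below $1/2$. The noise is independent of the design, so conditioning on the sensing vector shows that $\inf_b\E\ell_0(\varepsilon_1/\sigma'-b)\le1/2$ at this value of $\sigma'$. This is condition \eqref{eq_S} at scale $\hat\sigma$, and it is the only consequence of (V) used in the proofs.

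Now condition on the first subsample, and apply Theorem \ref{thm_main} to the remaining $m-m_1\ge(1-2\eta)m$ observations, with $\gamma/2$ and $\delta/2$. Its sample size condition holds because $\log(6/\delta)\le2\log(3/\delta)$. For small $\eta$, the factors above raise $2+\gamma/2$ to at most $2+\gamma$.
\end{proof}

\subsection{Lemmas}

Lemmas \ref{lem_loss} and \ref{lem_geom} describe the loss and the geometry. Lemmas \ref{lem_laplace}--\ref{lem_vc} control the empirical risk, and Lemma \ref{lem_renyi} serves the lower bound. For symmetrization, contraction and the bounded differences inequality, see \cite{blm}.

\begin{lemma}
\label{lem_loss}
Under {\rm(V)}, take $\ell$ and $K$ from \eqref{eq_welsch}. Under {\rm(F)}, take $\ell=-\log(\xi+f)$, with $\xi>0$ small and then $K$ large, depending only on $\eta$ and $f$. There is $b^*\in\R$ such that, with $e=Z-b^*$:
\begin{itemize}
\item[{\rm(a)}] $\int|\ell'|$, $\|\ell'\|_\infty$, $\|\ell''\|_\infty$ and $\|\ell'''\|_\infty$ are at most $K$, and $\PP(|e|>K-1)\le\eta/4$;
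\item[{\rm(b)}] $\bar\ell(x):=\E[\ell(e-x)-\ell(e)]\ge\min\{x^2,1\}/K$ for all $x$, and so $\E\ell'(e)=0$;
\item[{\rm(c)}] $a:=\E\ell''(e)$ lies in $[1-2\eta,1]$, and $\E\ell'(e)^2\le a$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Case (V).} Since $\ell_0(x)\le x^2/2$,
\begin{equation}
\label{eq_S}
\inf_b\E\ell_0(Z-b)\le1/2 .
\end{equation}
We use nothing else about $Z$. The expectation tends to $\eta^{-2}$ as $|b|\to\infty$, so the infimum is attained at some $b^*$. Put $M(x)=\E\ell_0(e-x)$. The bounds on $\ell$ in (a) are direct, and $\PP(|e|>K-1)\le M(0)/\ell_0(K-1)\le\eta^2$.

The inequality $ue^{-u/2}\le2(1-e^{-u/2})$, at $u=\eta^2x^2$, gives
\[
\ell_0'^2\le2\ell_0,\qquad 1-3\eta^2\ell_0\le\ell_0''\le1 .
\]
Hence $\E\ell'(e)^2\le(1-\eta)^2\le(1-\eta)(1-3\eta^2/2)\le a\le1$, which proves (c).

As $\ell_0$ is a concave increasing function of $x^2$ that vanishes at zero, $\ell_0(x+x')\le2\ell_0(x)+2\ell_0(x')$. So $M(x)\le1+x^2$ and $M(x)\ge(\ell_0(x)-1)/2$. For $|x|\le4$ we get $M''(x)\ge1-51\eta^2\ge1/2$, and therefore $M(x)-M(0)\ge x^2/4$. For $|x|>4$ we have $\ell_0(x)\ge7$, so $M(x)-M(0)\ge5/2$. This proves (b).

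\emph{Case (F).} Put $W=-\log f$ and $b^*=0$. By the Cauchy--Schwarz inequality $\int|f'|\le1$, so $f$ is bounded. The inequality $W-\inf W\ge W'^2/(2\|W''\|_\infty)$ then shows that $|W'|^if$ is bounded for every $i$. Hence $f',f'',f'''$ are bounded, and $f$ and $f'$ vanish at infinity. In particular $\int W'f=0$ and $\int W''f=\int W'^2f=1$. Also (a) holds for large $K$.

Integration by parts gives
\[
a=\int\frac{f'^2}{\xi+f}\ \ge\ \int\frac{ff'^2}{(\xi+f)^2}=\E\ell'(e)^2 .
\]
Moreover $a\uparrow1$ as $\xi\downarrow0$, which proves (c).

Let $f_x=f(\cdot-x)$. Since $\log(1+f/\xi)$ is integrable, translation invariance gives
\[
\bar\ell(x)=\int\Big[(\xi+f)\log\frac{\xi+f}{\xi+f_x}-f+f_x\Big].
\]
The integrand is positive wherever $f\ne f_x$ and zero elsewhere. So $\bar\ell(x)>0$ for $x\ne0$. In addition, $\bar\ell$ is continuous, $\bar\ell''(0)=a>0$, and $\bar\ell(x)\to\int f\log(1+f/\xi)>0$ as $|x|\to\infty$. Thus (b) holds for large $K$.
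\end{proof}

\begin{lemma}
\label{lem_geom}
\begin{itemize}
\item[{\rm(a)}] There are $C_0$ and $\eta_0\in(0,1/20]$, depending only on $q,B,\kappa$, such that every $g\in\mathcal G$ satisfies
\[
\kappa\|\Delta\|_F^2\le\|g\|_2^2-c^2\le C_0\|\Delta\|_F^2,\quad \|g\|_{q/2}\le C_0\|g\|_2,\quad \PP\big(|g(\A)|\ge\|g\|_2/2\big)\ge2\eta_0 .
\]
\item[{\rm(b)}] For $S\ne\emptyset$, the map $\theta\mapsto\phi=\sqrt m\|\theta\|\theta$ sends $\nu_S$ to one half of Lebesgue measure on $\R^S$. Moreover,
\[
\dist^2(\phi,\phi')\le m\|\theta\theta^\top-\theta'\theta'^\top\|_F^2\le2\dist^2(\phi,\phi').
\]
In particular, $\big|\|\phi\|-\|\phi^*\|\big|\le\beta N(g)+C/\beta$ for every $\beta>0$, where $g$ is attached to $(\theta,b)$.
\item[{\rm(c)}] For every $\beta>0$ and every $S$, $\int e^{-\beta N(g)}\,\nu_S(\dd\theta)\sqrt m\,\dd b\le(C/\beta)^{(|S|+1)/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first claim follows from \eqref{eq_var}. By the Marcinkiewicz--Zygmund and Minkowski inequalities, the $L^q$ norm of $\A^\top u$ is at most $C_qB\|u\|$. Diagonalizing $\Delta$, which has rank at most two, gives the second claim. The third follows from H\"older's inequality:
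\[
\tfrac34\|g\|_2^2\le\|g\|_{q/2}^2\,\PP\big(|g(\A)|\ge\|g\|_2/2\big)^{1-4/q}.
\]

(b) The Jacobian of the map is $2(\sqrt m\|\theta\|)^{|S|}$. Let $X=\|\phi\|$ and $X'=\|\phi'\|$, and let $u$ be the absolute cosine of the angle between $\theta$ and $\theta'$. Then
\begin{align*}
\dist^2(\phi,\phi')&=(X-X')^2+2XX'(1-u),\\
m\|\theta\theta^\top-\theta'\theta'^\top\|_F^2&=(X-X')^2+2XX'(1-u^2).
\end{align*}
This gives the two inequalities. With (a), it also gives $\big|\|\phi\|-\|\phi^*\|\big|\le C\sqrt{N(g)}$.

(c) By (a) and (b), $N(g)\ge\frac{a\kappa}2\{\dist^2(\phi,\phi^*)+mc^2\}$. For fixed $\theta$, $c$ is a translate of $b$. Change variables to $(\phi,\sqrt m\,c)$, and bound the integral by two Gaussian integrals centred at $\pm\phi^*$.
\end{proof}

\begin{lemma}
\label{lem_laplace}
Let $\zeta=\eta^2/120$. There is a constant $\varrho\in(0,\sqrt\eta/2]$, not depending on $\varsigma$, such that all $g,g'\in\mathcal G$ with $\|g\|_2,\|g'\|_2\le\varrho$ satisfy $|\E\Phi(g)-N(g)|\le\zeta N(g)/2$ and
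\[
\log\E e^{-\lambda[\Phi(g)-\Phi(g')]}\le-\lambda[N(g)-N(g')]+\lambda^2N(g-g')+\frac\zeta2[N(g)+N(g')].
\]
\end{lemma}

\begin{proof}
Let $\Psi(x,x')=\E e^{-\lambda[\ell(e-x)-\ell(e-x')]}-1$. By independence and $\log y\le y-1$, the left-hand side is at most $m\,\E\Psi(g(\A),g'(\A))$.

By Lemma \ref{lem_loss}, $\Psi$ and its derivatives up to order three are bounded. Its second-order Taylor polynomial at the origin is
\[
-\frac{\lambda a}2(x^2-x'^2)+\frac{\lambda^2}2\E\ell'(e)^2\,(x-x')^2,\qquad\text{where }\E\ell'(e)^2\le a .
\]
With $y=|x|+|x'|$, the remainder is at most $C\min\{y^2,y^3\}\le Cy^{q/2}$. By Lemma \ref{lem_geom}(a), it contributes at most $C\varrho^{q/2-2}[N(g)+N(g')]$. Since $q>4$, this is small enough when $\varrho$ is small. The claim on $\E\Phi(g)=m\E\bar\ell(g(\A))$ follows in the same way from $|\bar\ell(x)-ax^2/2|\le C|x|^{q/2}$.
\end{proof}

\begin{lemma}
\label{lem_support}
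Let $s^*\le m$ and $x\ge1$. Let $\mathcal G_0$ consist of the $g\in\mathcal G$ whose matrix is supported in $S^*\times S^*$. With probability at least $1-e^{-x}$, every $g\in\mathcal G_0$ with $\|g\|_2\le\varrho$ satisfies
\[
|\Phi(g)-N(g)|\le\zeta N(g)+C(s^*+x).
\]
\end{lemma}

\begin{proof}
We use two published results.
\begin{itemize}
\item Vershynin \cite[Theorem 1.1]{vershynin}. Let $X$ be an $m\times k$ matrix with independent centred entries whose $L^q$ norms are at most $B$, where $q>4$. For a fixed $k'\times m$ matrix $P$,
\[
\E\|PX\|_{\rm op}\le C_qB\|P\|_{\rm op}(\sqrt k+\sqrt{k'}).
\]
\item Talagrand's inequality \cite{massart}. Let $\Gamma$ be the supremum, over a separable class, of absolute values of sums of independent centred variables. Suppose the summands are bounded by $2K$ and each sum has variance at most $\Sigma$. Then $\Gamma\le2\E\Gamma+C(\sqrt{\Sigma y}+Ky)$ with probability at least $1-e^{-y}$.
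\end{itemize}

Let $X$ be the design matrix restricted to the columns in $S^*$. Let $D$ be a diagonal matrix of independent random signs $D_{jj}$, and put $G=X^\top DX-(\tr D)I$. The diagonal part of $G$ has expected operator norm at most $(\sum_i\E G_{ii}^2)^{1/2}\le\sqrt{\mu_4ms^*}$.

The off-diagonal part of $G$ is four times the average, over all subsets $I\subset S^*$, of its $I\times I^c$ block $X_I^\top DX_{I^c}$. Apply Vershynin's bound conditionally with $P=X_I^\top D$, and then to $X_I$ with $P$ the identity. The expected norm of the block is at most $C\sqrt{s^*}\,\E\|X_I\|_{\rm op}\le C\sqrt{ms^*}$. Thus $\E\|G\|_{\rm op}\le C\sqrt{ms^*}$.

Let $\Gamma(u)$ be the supremum of $|\Phi(g)-\E\Phi(g)|$ over $g\in\mathcal G_0$ with $\|g\|_2\le u$. For these $g$,
\[
\Big|\sum_jD_{jj}\,g(\A_j)\Big|\le Cu\big(\|G\|_{\rm op}+|\tr D|\big).
\]
As $\ell$ is $K$-Lipschitz, symmetrization and contraction give $\E\Gamma(u)\le Cu\sqrt{ms^*}$. Talagrand's inequality with $\Sigma=K^2mu^2$ now shows that, with probability at least $1-e^{-y}$,
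\[
\Gamma(u)\le\frac{\zeta a}{32}mu^2+C(s^*+y).
\]
Use this with $mu_i^2=4^i$ and $y_i=x+i+1$, for $i\ge0$. The failure probabilities sum to at most $e^{-x}$. Since $i$ grows more slowly than $4^i$, we obtain $\Gamma(u_i)\le\zeta a4^i/16+C(s^*+x)$ for all $i$.

For a given $g$, take the least $i$ with $\|g\|_2\le u_i$. Then $4^i\le1+4m\|g\|_2^2$, so $|\Phi(g)-\E\Phi(g)|\le\zeta N(g)/2+C(s^*+x)$. Lemma \ref{lem_laplace} finishes the proof.
\end{proof}

\begin{lemma}
\label{lem_vc}
Let $G_\theta(u)=m^{-1}\#\{j:y_j-(\A_j^\top\theta)^2\le u\}$. Let $\omega>0$, let $\varsigma$ be small enough given $\omega$, and suppose $\varsigma m\ge1$. With probability at least $1-e^{-m\omega^2/2}$,
\[
\sup_{h(\|\theta\|_0)\le\varsigma m}\ \sup_{u\in\R}|G_\theta(u)-\E G_\theta(u)|\le\omega .
\]
On this event, for every such $\theta$ and every $C^1$ function $l$, the average $m^{-1}\sum_jl(y_j-(\A_j^\top\theta)^2)$ is within $\omega\int|l'|$ of its mean.
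\end{lemma}

\begin{proof}
Let $k$ be the largest admissible sparsity, so that $k+1\le2\varsigma m$. By Warren's theorem \cite{warren}, in the form given in \cite{goldberg}, $m$ polynomials of degree at most two in $n\le m$ variables have at most $(16em/n)^n$ sign patterns. Apply this in the variables $(\theta_S,u)$, for each support $S$ of size $k$. The number $\Pi$ of subsets of the sample that occur in the definition of $G_\theta(u)$ then satisfies
\[
\log\Pi\le\varsigma m+2\varsigma m\log(8e/\varsigma).
\]
By symmetrization and the maximal inequality for finite classes, the supremum has mean at most $2\sqrt{2\log(2\Pi)/m}$. This is at most $\omega/2$ for small $\varsigma$. The bounded differences inequality gives the first claim. The second follows by integration by parts.
\end{proof}

\begin{lemma}
\label{lem_renyi}
Let $\varepsilon$ have a density $f$ as in {\rm(F)}, and be independent of a pair of random variables $(U,g)$. Suppose that $\E[g\mid U]=0$, $\|g\|_2=\tau$ and $\|g\|_{q/2}\le C_0\tau$. Put $f_U(y)=\E[f(y-g)\mid U]$. For fixed $\alpha\in(0,1)$, uniformly over such pairs as $\tau\to0$,
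\[
\E\Big(\frac{f_U(\varepsilon+g)}{f(\varepsilon)}\Big)^\alpha\le1-\big(\alpha(1-\alpha)-o(1)\big)\frac{\tau^2}2 .
\]
\end{lemma}

\begin{proof}
The case $\tau=0$ is trivial. In general, one minus the left-hand side equals
\[
\E\int\big[(1-\alpha)f(y-g)+\alpha f_U(y)-f(y-g)^{1-\alpha}f_U(y)^\alpha\big]\,\dd y,
\]
and the integrand is non-negative. Fix $M>1$. We obtain a lower bound by restricting to $|y|\le M$ and to the event
\[
\Omega=\{|g|\le M\tau,\ \E[g^2\mid U]\le M^2\tau^2\}.
\]
Since $f''$ is bounded, we have there
\[
f(y-g)=f(y)-gf'(y)+O(\tau^2),\qquad f_U(y)=f(y)+O(\tau^2).
\]
As $f$ is bounded away from zero on $[-M,M]$, the integrand equals
\[
\frac{\alpha(1-\alpha)}2\,g^2\frac{f'(y)^2}{f(y)}+O(\tau^3),
\]
with constants depending on $M$. Finally, $\PP(\Omega^c)\le2/M^2$, so H\"older's inequality gives $\E[g^2\mathbf 1_{\Omega^c}]\le C_0^2\tau^2(2/M^2)^{1-4/q}$. Divide by $\tau^2$, let $\tau\to0$ and then $M\to\infty$, and use $\int f'^2/f=1$.
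\end{proof}

\end{document}
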